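# Independent Component Analysis with Entire Mixing Functions and Few Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Gaussian environments do not identify three sources under analytic volume preserving mixing. The known spurious solution is the flow of the Euler top, which has poles in the complex domain. We ask whether such singularities can be avoided. We consider mixings that are entire and have an entire inverse, a group that contains coupling flows with GELU networks. We prove that $k$ environments in general position identify such a mixing whenever $\sum_i 1/n_i<k$. Here $n_i$ is the degree of the log-density of source $i$, and $n_i=\infty$ if it is not a polynomial. For $d$ Gaussian sources, more than $d/2$ environments therefore suffice, whereas analytic mixings require at least $d$. One environment suffices if at most one log-density is a polynomial. Finally, we construct entire flows which show that $d/2$ cannot be lowered to $d/3$.

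## 1 Introduction

Independent Component Analysis (ICA) seeks to undo an unknown mixing of independent sources. This is possible for linear mixings with at most one Gaussian source (Comon, 1994), and impossible for general nonlinear ones (Hyvärinen & Pajunen, 1999). Nonlinear mixings of $d$ sources become identifiable from $2d+1$ sufficiently different environments (Hyvärinen et al., 2019).

Yang et al. (2022) claimed that two environments are enough for volume preserving mixings. Buchholz (2023) refuted this with the flow $\Phi_t$ of the vector field

$$X(s)=\big((c-b)s_2s_3,\ (a-c)s_1s_3,\ (b-a)s_1s_2\big),\tag{1}$$

which preserves volume and two Gaussian measures. The flow is real analytic, so it appears that no regularity assumption can repair the claim. However, (1) is Euler's equation for a free rigid body. Its generic solutions are elliptic functions, and the identity $\Phi_t(\tau s)=\tau\Phi_{\tau t}(s)$ turns their poles in time into singularities in $s$. This suggests a question: *must a spurious solution have complex singularities?*

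The question matters because common invertible networks have none. A coupling layer $(x,y)\mapsto(x,e^{\sigma(x)}\odot y+\tau(x))$ and its inverse are entire when $\sigma$ and $\tau$ are multilayer perceptrons with GELU, sine or polynomial activations. Compositions of such layers and affine maps can approximate arbitrary distributions (Teshima et al., 2020).

We give a counting criterion under which singularities are unavoidable. It covers the measures preserved by (1), and it does not require volume preservation. Conversely, we construct spurious solutions without singularities when there are many more Gaussian sources than environments.

Earlier results for a single environment concern, for example, conformal maps (Buchholz et al., 2022) or piecewise affine maps with Gaussian mixture priors (Kivva et al., 2022; Wu, 2026). Ehsandoust et al. (2017) study polynomial mixings of Gaussians. The closest work is by Manring & Huang (2026), who identify real analytic mixings when the source densities have kinks. Our function class is smaller, but the densities may be analytic, as for logistic, Student, Gumbel and Gaussian mixture sources. We are not aware of an earlier result on the number of environments needed for entire mixings.

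Section 2 fixes the model. Section 3 contains the identifiability theorem and Section 4 the counterexamples. The longer proofs are in the appendices.

**Notation** For a set $I$ of indices we write $s_I=(s_i)_{i\in I}$ and denote the complement by $I^c$. An entire function is transcendental if it is not a polynomial. We set $\log^+=\max(\log,0)$. Constants $C$ may change from line to line.

## 2 Setting

In environment $u\in\{1,\dots,k\}$ we observe $x=f(s)$, where $s\sim\mathbb P_u$ has density $\exp\sum_{i=1}^d\varphi_{ui}(s_i)$. We only assume that the log-densities $\varphi_{ui}:\mathbb R\to\mathbb R$ are continuous, and we call $\mathbb P=(\mathbb P_u)_u$ a *source model*. The mixing belongs to

$$\mathcal F_{\rm ent}=\{f:\mathbb R^d\to\mathbb R^d\text{ bijective}\mid f\text{ and }f^{-1}\text{ extend to entire maps }\mathbb C^d\to\mathbb C^d\}.$$

This is a group, and the two extensions are inverse to each other by the identity theorem.

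Let $\mathcal S_{\max}$ be the group generated by coordinate permutations and coordinate-wise diffeomorphisms, and let $\mathcal S_{\rm aff}$ consist of its affine elements. Only finitely many elements of $\mathcal S_{\max}$ send one given source model to another. Indeed, once the permutation and the orientations are fixed, the distribution functions determine the map.

**Definition 1.** The *degree* of source $i$ is $n_i=\max_u\deg\varphi_{ui}$ if all $\varphi_{ui}$ are polynomials, and $n_i=\infty$ otherwise. If $n_i<\infty$, its *leading vector* in $\mathbb R^k$ lists the coefficients of $s_i^{n_i}$ in $\varphi_{1i},\dots,\varphi_{ki}$. The *rank* of $\mathbb P$ is the largest $\kappa\in\{1,\dots,k\}$ such that any $\kappa$ or fewer sources of finite degree have linearly independent leading vectors.

Integrability forces $n_i\ge2$. A source that is Gaussian in every environment has degree $2$, and its leading vector is proportional to its vector of inverse variances. We say that the environments are in *general position* if $\kappa=k$.

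**Definition 2.** A source model is *admissible* if

$$\sum_{i=1}^d\frac1{n_i}<\kappa.\tag{2}$$

Deleting sources preserves admissibility. As in Definition 1 of Buchholz (2023), identifiability for a class of source models means that we compare two models from that class.

## 3 Identifiability for Entire Mixings

**Theorem 1.** *Let $\mathbb P,\mathbb Q$ be admissible and let $f,g\in\mathcal F_{\rm ent}$. If $f_*\mathbb P_u=g_*\mathbb Q_u$ for all $u$, then $g^{-1}\circ f\in\mathcal S_{\rm aff}$.*

Two special cases follow by evaluating (2).

**Corollary 1.** *ICA in $\mathcal F_{\rm ent}$ is identifiable for Gaussian source models with $k>d/2$ environments in general position.*

For $k=2$, general position means that the variance ratios are pairwise distinct, which is the assumption of Yang et al. (2022). In particular, the only elements of $\mathcal F_{\rm ent}$ that preserve the two measures in Buchholz's example are the eight sign changes.

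**Corollary 2.** *With one environment, ICA in $\mathcal F_{\rm ent}$ is identifiable for the source models with $\sum_i1/n_i<1$. These include all models with at most one polynomial log-density. For $d=2$ they include all models except a pair of Gaussians.*

In the rest of this section $h\in\mathcal F_{\rm ent}$ satisfies $h_*\mathbb P_u=\mathbb Q_u$ for all $u$, and admissibility is assumed only where stated. We write $z=h(s)$ and $w=h^{-1}$. The log-densities and degrees of $\mathbb Q$ are denoted by $\psi_{uj}$ and $m_j$.

### 3.1 From the Hessian relation to entire log-densities

The function $\det Dh$ has no zeros on $\mathbb C^d$. Hence $\det Dh=\pm e^J$ with $J$ entire and real on $\mathbb R^d$, and the change of variables formula reads

$$\sum_i\varphi_{ui}(s_i)=\sum_j\psi_{uj}(h_j(s))+J(s).\tag{3}$$

Applying $\partial_{z_j}\partial_{z_l}$ with $j\ne l$ gives

$$\sum_i\Big(A_i^{jl}(s)\varphi_{ui}''(s_i)+B_i^{jl}(s)\varphi_{ui}'(s_i)\Big)=C^{jl}(s),\tag{4}$$

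with the entire coefficients

$$A_i^{jl}=(\partial_jw_i\,\partial_lw_i)\circ h,\qquad B_i^{jl}=(\partial_j\partial_lw_i)\circ h,\qquad C^{jl}=\big(\partial_j\partial_l(J\circ w)\big)\circ h.$$

For continuous log-densities (4) holds in the sense of distributions. It is the relation in Lemma 1 of Buchholz (2023), written for $w$ and with the determinant term retained. We use it as an ordinary differential equation for one log-density at a time.

Suppose that $h_j$ depends only on $s_i$. The level sets of $h_j$ in $\mathbb C^d$ are connected, so $h_j$ is an injective entire function of $s_i$ and therefore affine. Then $w_i$ depends only on $z_j$. We call $h$ *fully mixing* if it has no such component. Thus $h$ is fully mixing if and only if $w$ is.

**Lemma 1.** *Suppose that $h_d=\alpha s_d+\beta$. For every $t\in\mathbb R$, the map $h^t=(h_1,\dots,h_{d-1})(\cdot,t)$ is in $\mathcal F_{\rm ent}$ and sends the first $d-1$ sources of $\mathbb P$ to those of $\mathbb Q$. If every $h^t$ is in $\mathcal S_{\rm aff}$, then so is $h$.*

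*Proof.* The inverse of $h^t$ is $(w_1,\dots,w_{d-1})(\cdot,\alpha t+\beta)$. The last marginals satisfy $\varphi_{ud}(t)=\psi_{ud}(\alpha t+\beta)+\log|\alpha|$, and subtracting this from (3) proves the first claim. If all $h^t$ are in $\mathcal S_{\rm aff}$, they range over a finite set. By continuity they do not depend on $t$. $\square$

**Lemma 2.** *If $h$ is fully mixing, then all $\varphi_{ui}$ and $\psi_{uj}$ extend to entire functions.*

The proof combines (4) with Picard's theorem and is given in Appendix B.1.

### 3.2 Comparing growth rates

Once the log-densities are entire, (3) and (4) hold on $\mathbb C^d$, and we can compare the growth of their terms. Put

$$I=\{i:n_i<\infty\},\qquad K=\{j:m_j<\infty\}.$$

**Lemma 3.** *Suppose that all log-densities are entire and $\mathbb Q$ is admissible. Then $h$ is a polynomial in $s_I$ with coefficients entire in $s_{I^c}$, and $h_{K^c}$ does not depend on $s_I$.*

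This lemma is the origin of condition (2). Its proof adapts the Jacobian estimate behind the defect relation of Carlson & Griffiths (1972). The next two lemmas treat the sources of infinite and of finite degree.

**Lemma 4.** *If $m_j=\infty$ for all $j$, then $h\in\mathcal S_{\rm aff}$. No assumption on the degrees of $\mathbb P$ is needed.*

**Lemma 5.** *If $h$, $w$ and all log-densities are polynomials and $\mathbb Q$ is admissible, then $h\in\mathcal S_{\rm aff}$.*

These three lemmas are proved in Appendix B.2.

*Proof of Theorem 1.* Let $h=g^{-1}\circ f$ and use induction on $d$. For $d=1$ the map $h$ is affine. For $d\ge2$, by Lemma 1 and the induction hypothesis, it suffices to show that $h$ is not fully mixing.

Suppose that it is. By Lemma 2 we can apply Lemma 3 to both $h$ and $w$. So $h_{K^c}$ depends only on $s_{I^c}$, and $w_{I^c}$ depends only on $z_{K^c}$. These two maps are inverse to each other, and in particular $|I^c|=|K^c|$.

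If $K^c\neq\emptyset$, Lemma 4 applies to $h_{K^c}$ and shows that it acts coordinate-wise. If $K^c=\emptyset$, then $h$ and $w$ are polynomials and Lemma 5 applies. In both cases $h$ is not fully mixing, a contradiction. $\square$

### 3.3 Takeaway

Corollary 1 has no analogue for real analytic maps. Take $k\le d-1$ Gaussian environments in general position. Consider the vector field whose first $k+1$ entries are the signed maximal minors of $(\varphi_{ui}'(s_i))_{u\le k,\,i\le k+1}$ and whose other entries vanish. This is the generalization of (1) due to Nambu (1973). It is nonzero, divergence free, and tangent to the compact level sets of all the densities, so its flow gives analytic spurious solutions. Analytic mixings therefore require at least $d$ environments, while entire mixings require at most $\lfloor d/2\rfloor+1$.

## 4 Counterexamples Based on Entire Flows

A flow is entire if it solves a linear equation whose coefficients are polynomials in conserved coordinates. We now look for spurious solutions of this form.

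### 4.1 Five sources and two environments

Consider the centered Gaussians on $\mathbb R^5$ with inverse covariances $\Omega_1=\mathrm{Id}$ and $\Omega_2=\mathrm{Diag}(1,2,3,4,5)$. In the orthonormal coordinates

$$x=\Big(\tfrac{s_5+s_1}{\sqrt2},\tfrac{s_4+s_2}{\sqrt2},s_3\Big),\qquad y=\Big(\tfrac{s_5-s_1}{\sqrt2},\tfrac{s_4-s_2}{\sqrt2}\Big)$$

we have $s^\top\Omega_2s=3|s|^2+2\langle b(y),x\rangle$, where $b(y)=(2y_1,y_2,0)$. The flow of

$$\dot x=b(y)\times x,\qquad\dot y=0$$

rotates $x$ about the axis $b(y)$. It is entire, it preserves volume and both measures, and it mixes the sources.

### 4.2 More environments

**Theorem 2.** *Consider either of the following situations.*

1. *$d\ge k^2+1$, and $\mathbb P$ is any Gaussian source model.*
2. *$d\ge3k-1$, and $\mathbb P$ is a suitably chosen centered Gaussian source model in general position.*

*Then there is a flow of volume preserving maps $\Phi_t\in\mathcal F_{\rm ent}$ that preserve every $\mathbb P_u$ and satisfy $\Phi_t\notin\mathcal S_{\max}$ for all small $t\neq0$.*

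The proof, given in Appendix B.3, finds a subspace of dimension $k+1$ on which all inverse covariances are proportional. In the first case it uses Tverberg's theorem in the way Knill et al. (2000) use it to construct quantum codes.

### 4.3 Takeaway

For Gaussian sources, general position guarantees identifiability in $\mathcal F_{\rm ent}$ when $d\le2k-1$ and does not guarantee it when $d\ge3k-1$. Two environments with distinct variance ratios always suffice for $d\le3$ and never suffice for $d\ge5$. We do not settle the range $2k\le d\le3k-2$, whose first case is $d=4$, $k=2$. Nor do we know what happens for generic variances when $3k-1\le d\le k^2$.

## 5 Conclusion

The poles of the Euler top are necessary: for its two Gaussian measures, no spurious solution is entire with entire inverse. More generally, a source of degree $n$ contributes $1/n$ to a sufficient number of environments, and a source with a non-polynomial log-density contributes nothing. These results concern exact equality of distributions. Coupling flows also approximate the known spurious solutions (Teshima et al., 2020), so a stable version would need additional quantitative assumptions on the mixing.

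## References

- S. Buchholz. Some remarks on identifiability of independent component analysis in restricted function classes. *TMLR*, 2023.
- S. Buchholz, M. Besserve, B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.
- J. Carlson, P. Griffiths. A defect relation for equidimensional holomorphic mappings between algebraic varieties. *Ann. of Math.* 95, 1972.
- J. Clunie. The composition of entire and meromorphic functions. In *Mathematical Essays Dedicated to A. J. Macintyre*, 1970.
- P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.
- B. Ehsandoust, B. Rivet, M. Babaie-Zadeh, C. Jutten. Blind compensation of polynomial mixtures of Gaussian signals with application in nonlinear blind source separation. *ICASSP*, 2017.
- A. A. Gol'dberg, V. A. Grinshtein. The logarithmic derivative of a meromorphic function. *Mat. Zametki* 19, 1976.
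- W. K. Hayman. *Meromorphic Functions*. Oxford, 1964.
- W. K. Hayman, J. Miles. On the growth of a meromorphic function and its derivatives. *Complex Variables* 12, 1989.
- A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.
- A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
- B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
- E. Knill, R. Laflamme, L. Viola. Theory of quantum error correction for general noise. *Phys. Rev. Lett.* 84, 2000.
- I. Manring, K. Huang. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.
- Y. Nambu. Generalized Hamiltonian dynamics. *Phys. Rev. D* 7, 1973.
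- T. Teshima et al. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.
- H. Tverberg. A generalization of Radon's theorem. *J. London Math. Soc.* 41, 1966.
- A. Vitter. The lemma of the logarithmic derivative in several complex variables. *Duke Math. J.* 44, 1977.
- P. Wu. Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182, 2026.
- X. Yang et al. Nonlinear ICA using volume-preserving transformations. *ICLR*, 2022.

## A Growth of Entire Functions

We need standard estimates of Nevanlinna theory in a form where only some variables become large. Fix a nonempty set $S\subset\{1,\dots,d\}$. For $r\ge1$ let $\langle\cdot\rangle_r$ be the average over the torus

$$|s_i|=r\quad(i\in S),\qquad|s_i|=2-1/r\quad(i\notin S).$$

For an entire function or map $F$ set $T(r,F)=\langle\log^+|F|\rangle_r$. For a function of a single variable from $S$ this is the usual characteristic. Torus averages of plurisubharmonic functions, such as $\log|F|$ and $\log^+|F|$, are nondecreasing in each radius.

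We quote three results in one variable.

- **Logarithmic derivative** (Gol'dberg & Grinshtein, 1976). If $F$ is entire, $F(0)=1$ and $0<\rho<\rho'$, then the mean of $\log^+|F'/F|$ over $|t|=\rho$ is at most $\log^+\frac{\rho'T(\rho',F)}{\rho(\rho'-\rho)}$ plus an absolute constant.
- **Borel's lemma** (Hayman, 1964, Lemma 2.4). If $U\ge1$ is continuous and increasing, then $U(r+1/U(r))\le2U(r)$ outside a set of finite measure.
- **Primitives** (Hayman & Miles, 1989). If $F$ is transcendental entire and $\delta>0$, then $T(r,F)=O(T(r,F'))$ outside a set of upper logarithmic density at most $\delta$.

We write $a\lesssim b$ if, for every $\delta>0$, we have $a(r)=O(b(r))$ as $r\to\infty$ outside a set of upper logarithmic density at most $\delta$. Sets of finite measure have density zero. Finitely many such estimates always hold together along some sequence $r\to\infty$. For an entire map $H$ define

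$$\mathcal R(H)=\{F\text{ entire}\mid T(r,F)\lesssim T(r,H)+\log r\}.$$

Parts 2 and 3 of the next lemma are versions of results of Vitter (1977) and Clunie (1970).

**Lemma 6.** *Let $F$ be an entire function on $\mathbb C^d$.*

1. *If $T(r,F)=O(\log r)$ along a sequence $r\to\infty$, then $F$ is a polynomial in $s_S$. If $T(r,F)=o(\log r)$ along a sequence, then $F$ does not depend on $s_S$.*
2. *Outside a set of finite measure, $\big\langle\log^+\frac{|\nabla F|}{1+|F|}\big\rangle_r=O\big(\log(r+T(r,F))\big)$. If $F(0)\ne0$, the denominator can be replaced by $|F|$.*
3. *If $E$ is transcendental entire on $\mathbb C$, then $N\,T(r,F)\le T(r,E\circ F)+C_N$ for every $N>0$.*
4. *$\mathcal R(H)$ is a ring that contains the polynomials and the components of $H$. It is closed under differentiation, under setting variables to zero, and under division whenever the quotient is entire.*

*Proof.* 1. The Poisson formula gives $\log|F|\le3^dT(r,F)$ on the polydisc with half the radii. Apply Cauchy's estimates in $s_S$ and the identity theorem in the other variables.

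2. Replacing $F$ by $F+1$ if necessary, assume $F(0)\neq0$. Write $s=(t,s')$, apply the one-variable estimate to $F(\cdot,s')/F(0,s')$, and average over $s'$. For $R>r$, the average of $\log^+|1/F(0,s')|$ is at most $T(R,F)-\log|F(0)|$. Concavity of $\log(1+x)$ therefore gives

$$\langle\log^+|\partial_1F/F|\rangle_r\le\log\Big(1+\frac{2R^2}{R-r}\big(2T(R,F)+C\big)\Big)+C.$$

The other derivatives obey the same bound. Take $U(r)=r+T(r,F)$ and $R=r+1/U(r)$, and use Borel's lemma.

3. The function $v=\frac12\log(1+|E|^2)$ is smooth and subharmonic. The measure $\Delta v/2\pi$ has infinite mass, since otherwise the circular means of $v$ would be $O(\log r)$ and $E$ would be a polynomial. Cut it off to a smooth compactly supported measure of mass $N$, and let $v_N$ be the logarithmic potential of this part. Then $v_N=N\log^+|\cdot|+O(1)$ and $v-v_N$ is subharmonic. So $\langle(v-v_N)\circ F\rangle_r$ is bounded below, which is the claim.

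4. Sums and products are immediate, derivatives follow from part 2, and setting a variable to zero does not increase $T$. For $G\not\equiv0$ the averages $\langle\log|G|\rangle_r$ are bounded below. Hence $\langle\log^+|1/G|\rangle_r\le T(r,G)+C$, which handles quotients. $\square$

## B Proofs

### B.1 Proof for Section 3.1

*Proof of Lemma 2.* Fix $u$ and drop it from the notation. Each step is written for $\varphi_1$ and applies by symmetry to all $\varphi_i$ and $\psi_j$. Write $s=(t,s')$ and $H_c=\{s_1=c\}\subset\mathbb C^d$. Call $c\in\mathbb C$ *exceptional* if all $A_1^{jl}$ with $j\ne l$ vanish identically on $H_c$.

**Step 1: there is at most one exceptional value, and it is real.** Let $c$ be exceptional. Then $\nabla w_1$ has exactly one nonzero entry at each point of $\{w_1=c\}$. This hypersurface is connected, so the index $j$ of that entry is constant. Hence the hypersurface is a hyperplane $\{z_j=c'\}$, that is, $H_c=\{h_j=c'\}$.

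Two exceptional values would give disjoint hyperplanes, and thus the same index $j$. On every other $H_c$ the function $h_j$ would omit two values and be constant by Picard's theorem. Then $h_j$ would depend only on $s_1$, which is excluded. Finally, the exceptional set is invariant under complex conjugation, so its only possible element is real.

**Step 2: an ordinary differential equation.** Let $c$ be non-exceptional. Choose $j\neq l$ and a test function $\chi$ on $\mathbb R^{d-1}$ such that $a(t)=\int A_1^{jl}(t,s')\chi(s')\,ds'$ satisfies $a(c)\ne0$. Pairing (4) with $\chi$ gives

$$a\varphi_1''+b\varphi_1'=e\tag{5}$$

as distributions on $\mathbb R$, with $a,b,e$ entire. Here the terms with $i\ge2$ contribute entire functions of $t$ after integration by parts in $s'$. So $\varphi_1$ is analytic at every non-exceptional real point.

**Step 3: the exceptional value.** Suppose $H_c=\{h_j=c'\}$ with $c$ real, and choose $l\ge2$ with $\partial_lh_j\not\equiv0$. The other components of $h$ are non-constant on $H_c$. So we can choose a real $s'$ such that $\partial_lh_j(\cdot,s')\not\equiv0$ and such that all terms of (3), except possibly $\varphi_1$ and $\psi_j\circ h_j$, are analytic near $(c,s')$. Then $R=\varphi_1(s_1)-\psi_j(h_j(s))$ is analytic there.

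The vector field $V=(\partial_lh_j)\partial_1-(\partial_1h_j)\partial_l$ annihilates $h_j$. Hence

$$\varphi_1'(t)=\frac{VR(t,s')}{\partial_lh_j(t,s')}$$

for real $t\ne c$ close to $c$. The right-hand side is meromorphic near $c$, and a pole would make $\varphi_1$ unbounded. Since $\varphi_1$ is continuous, it is analytic at $c$.

**Step 4: continuation.** Suppose the Taylor series of $\varphi_1$ at $0$ has a finite radius of convergence. Then it has a singular point $c$ on the boundary circle. By Steps 2 and 3 this point is not real, so it is non-exceptional. Equation (5) for this $c$ holds in the disc of convergence and has $a(c)\ne0$. Its solutions continue across $c$, a contradiction. $\square$

### B.2 Proofs for Section 3.2

We begin with an observation that is used twice. Suppose that all log-densities are entire, and fix $S$ as in Appendix A. By Lemma 6, the ring $\mathcal R(h)$ contains the entries of $(Dh)^{-1}$ and of $\nabla J=\nabla\det Dh/\det Dh$. So it is preserved by the derivatives $\partial_{z_j}$ and contains the coefficients of (4).

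Assume in addition that every $\varphi_{ui}'(s_i)$ lies in $\mathcal R(h)$. Applying $\partial_{z_j}$ to (3) shows that $\psi_{uj}'\circ h_j\in\mathcal R(h)$. For $j\notin K$ some $\psi_{uj}'$ is transcendental, so part 3 of Lemma 6 gives

$$T(r,h_j)=o\big(T(r,h)+\log r\big)\qquad(j\notin K)\tag{6}$$

outside a set of arbitrarily small upper logarithmic density.

*Proof of Lemma 3.* We may assume $I\ne\emptyset$, and we take $S=I$. On the corresponding tori $|\varphi_{ui}'(s_i)|\le Cr^C$, because the variables with non-polynomial log-densities stay bounded. Thus (6) holds.

Let $\kappa$ be the rank of $\mathbb Q$, and put

$$\varepsilon=\min\Big(\frac12,\ \kappa-\sum_j\frac1{m_j}\Big)>0,\qquad G_u=\sum_j\psi_{uj}\circ h_j=\sum_i\varphi_{ui}(s_i)-J.$$

For $j\in K$, the vector $(\psi_{uj}'(z_j))_u/(m_jz_j^{m_j-1})$ tends to the leading vector of source $j$ as $|z_j|\to\infty$. By the definition of $\kappa$ there are $M\geq1$ and $\eta>0$ with the following property. For every $L\subset K$ with $|L|\le\kappa$ there is a set $U$ of $|L|$ environments such that

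$$\big|\det(\psi_{uj}'(z_j))_{u\in U,\,j\in L}\big|\ge\eta\prod_{j\in L}(1+|z_j|)^{m_j-1}\quad\text{if }|z_j|\ge M\text{ for all }j\in L.\tag{7}$$

Fix $s\in\mathbb C^d$. Let $K'=\{j\in K:|h_j(s)|\ge M\}$ and $x_j=(1+|h_j(s)|)^{m_j}$ for $j\in K'$. Let $L$ consist of the $\min(\kappa,|K'|)$ indices with the largest $x_j$. Up to sign, the Jacobian determinant of the map $(G_U,h_{L^c})$ is the minor in (7) times $\det Dh$. Hadamard's inequality for this Jacobian gives

$$|\det Dh|\,\frac{\prod_{j\in L}x_j}{\prod_{j\in K'}x_j^{1/m_j}}\le C(1+|DG|)^\kappa\prod_{j=1}^d\Big(1+\frac{|\nabla h_j|}{1+|h_j|}\Big)\prod_{j\notin K}(1+|h_j|).\tag{8}$$

We claim that the quotient on the left is at least $x_{\max}^\varepsilon$, where $x_{\max}=\max_{K'}x_j$, or $x_{\max}=1$ if $K'$ is empty. If $L=K'$, this follows from $m_j\ge2$. Otherwise $|L|=\kappa$, and with $x_*=\min_Lx_j$ the quotient is at least

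$$x_*^{\,\kappa-\sum_{K'}1/m_j}\prod_{j\in L}(x_j/x_*)^{1-1/m_j}\ge x_*^\varepsilon(x_{\max}/x_*)^\varepsilon.$$

After enlarging $C$, we can therefore replace the left side of (8) by $|\det Dh|(1+|h_K|)^\varepsilon$ at every point $s$.

Now take logarithms and average over the torus. The average of $\log|\det Dh|=\operatorname{Re}J$ is constant. We have $|DG|\le Cr^C+C|\nabla J|$, and $\nabla J$ is the logarithmic derivative of $\det Dh\in\mathcal R(h)$. Part 2 of Lemma 6 thus yields

$$T(r,h_K)\lesssim\log\big(r+T(r,h)\big)+\sum_{j\notin K}T(r,h_j).$$

Together with (6), this gives $T(r,h)=O(\log r)$ along a sequence. Along that sequence (6) becomes $T(r,h_j)=o(\log r)$ for $j\notin K$. Part 1 of Lemma 6 finishes the proof. $\square$

*Proof of Lemma 4.* By induction and Lemma 1 it suffices to rule out that $h$ is fully mixing. Suppose that it is, so that all log-densities are entire, and take $S=\{1,\dots,d\}$. We show that $\varphi_{ui}'\in\mathcal R(h)$ for all $u$ and $i$. Since $K$ is empty, (6) then gives $T(r,h)=o(\log r)$ along a sequence. So $h$ is constant, which is absurd.

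Consider $\varphi=\varphi_{u1}$ and write $s=(t,s')$. Differentiate (4) any number of times in $s'$ and set $s'=0$. The derivatives of the other log-densities become constants, so

$$a\varphi''+b\varphi'\in\mathcal R(h)\quad\text{for every pair }(a,b)=\big(\partial_{s'}^\alpha A_1^{jl},\,\partial_{s'}^\alpha B_1^{jl}\big)(t,0).\tag{9}$$

All these $a$ and $b$ lie in $\mathcal R(h)$. If two pairs have a determinant that is not identically zero, Cramer's rule gives $\varphi'\in\mathcal R(h)$.

Otherwise all pairs are proportional. Since $v=w_1$ depends on at least two variables, some pair has $a\not\equiv0$. Put $\beta=b/a$. Taylor expansion in $s'$ gives $B_1^{jl}=\beta(s_1)A_1^{jl}$, that is,

$$\partial_j\partial_lv=\beta(v)\,\partial_jv\,\partial_lv\qquad(j\ne l).\tag{10}$$

We claim that $\beta=E'/E$ for a polynomial $E$.

Given $c\in\mathbb C$, choose a point with $v=c$, an index $j$ with $\partial_jv\ne0$ at that point, and $l\ne j$ with $\partial_lv\not\equiv0$. Move the point slightly within the level set so that $\partial_lv$ does not vanish identically on the $z_j$-line through it. On this line $v$ is a local coordinate, and (10) reads $\beta(v)\,dv=d\log\partial_lv$. So every pole of $\beta$ is simple with a positive integer residue. Hence $\beta=E'/E$ for an entire function $E\not\equiv0$.

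Choose $j\ne l$ with $\partial_jv,\partial_lv\not\equiv0$. To study $v$, we may translate $z$ so that these two functions and $E\circ v$ are nonzero at the origin. By (10), near the origin $\partial_lv=E(v)\gamma_l(z_l)$ and $\partial_jv=E(v)\gamma_j(z_j)$ for functions $\gamma_l,\gamma_j$ of one variable. Consequently

$$\gamma_j(0)\,E(v(z))\,\partial_lv(z_le_l)=\partial_lv(z)\,\partial_jv(z_le_l),$$

first near the origin and then everywhere. Part 4 of Lemma 6 gives $E\circ v\in\mathcal R(v)$. If $E$ were transcendental, parts 3 and 1 would make $v$ constant. This proves the claim.

By (9), the function $a\,(E\varphi')'=E\,(a\varphi''+b\varphi')$ lies in $\mathcal R(h)$, and hence so does $(E\varphi')'$. Either $E\varphi'$ is a polynomial or the theorem of Hayman and Miles applies to it. In both cases $E\varphi'\in\mathcal R(h)$, and therefore $\varphi'\in\mathcal R(h)$. $\square$

*Proof of Lemma 5.* The polynomial $\det Dh$ has no zeros, so $J$ is constant. After translations, $\mathbb P_1$ and $\mathbb Q_1$ are centered. Give $s_i$ the weight $\alpha_i=1/\deg\varphi_{1i}$ and $z_j$ the weight $\beta_j=1/\deg\psi_{1j}$. The log-densities have even degree and negative leading coefficient, so (3) implies

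$$|h_j(s)|\le C\Big(1+\sum_i|s_i|^{1/\alpha_i}\Big)^{\beta_j}\qquad(s\in\mathbb R^d).$$

Substituting $s_i=\tau^{\alpha_i}y_i$ and letting $\tau\to\infty$ shows that every monomial of $h_j$ has weight at most $\beta_j$. Likewise, every monomial of $w_i$ has weight at most $\alpha_i$.

Hence $h_j=\ell_j+R_j$, where $\ell_j$ is a linear form in the variables of weight $\beta_j$ and $R_j$ is a polynomial in the variables of smaller weight. The latter variables are functions of those $z_l$ with $\beta_l<\beta_j$. In the first environment, $R_j$ is therefore independent of $z_j$, and it is also independent of $\ell_j$. Both are centered, so

$$\mathbb E[R_j^2]=\mathbb E[z_jR_j]-\mathbb E[\ell_jR_j]=0.$$

Thus $h(s)=As$ is linear.

We finish with the usual joint diagonalization argument. By (3), $A^\top\Omega A$ is diagonal for every matrix $\Omega=\mathrm{Diag}(\psi_{uj}''(z_j))_j$. Fix an invertible matrix $\Omega_0$ of this form. Then $A^{-1}\Omega_0^{-1}\Omega A$ is diagonal, so each column of $A$ is an eigenvector of every $\Omega_0^{-1}\Omega$.

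Suppose a column has nonzero entries at $j\ne l$. Then $\psi_{uj}''(z_j)=\theta\psi_{ul}''(z_l)$ for all $u$ and $z$, with a fixed $\theta\ne0$. So $m_j=m_l=2$ and the two leading vectors are proportional. This gives $\kappa=1\le1/m_j+1/m_l$, contradicting admissibility. $\square$

### B.3 Proof for Section 4

*Proof of Theorem 2.* Let $p_u$ be the densities and $\Omega_u$ the diagonal inverse covariances. Suppose first that there is a subspace $W$ of dimension $k+1$ and that there are constants $\theta_u$ with

$$x^\top\Omega_ux=\theta_u\,x^\top\Omega_1x\qquad(x\in W).\tag{11}$$

After a coordinate-wise affine change, $\mathbb P_1$ is standard normal. Write $s=x+y$ with $x\in W$ and $y\perp W$. By (11),

$$\log p_u-\theta_u\log p_1=\langle b_u(y),x\rangle+e_u(y)\qquad(2\le u\le k),$$

where $b_u(y)\in W$ is affine in $y$. Over the field of real rational functions of $y$, the $k-1$ equations $\langle b_u(y),v\rangle=0$ have two independent solutions in $W$. Clear denominators to obtain polynomial solutions $v_1(y),v_2(y)$. The matrix $B(y)=v_1v_2^\top-v_2v_1^\top$ is skew-symmetric, is not identically zero, and annihilates every $b_u(y)$. Define

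$$\Phi_t(x+y)=e^{tB(y)}x+y.$$

This map is entire with inverse $\Phi_{-t}$. Its Jacobian is block triangular with determinant one. It preserves $y$, $|x|$ and all $\langle b_u(y),x\rangle$, and hence every $\mathbb P_u$. Only finitely many elements of $\mathcal S_{\max}$ preserve $\mathbb P$, and the flow is non-constant. So $\Phi_t\notin\mathcal S_{\max}$ for small $t\ne0$. It remains to find $W$.

**The first case.** Tverberg's theorem (1966) states that $(m-1)(n+1)+1$ or more points in $\mathbb R^n$ can be partitioned into $m$ sets whose convex hulls have a common point. Apply it with $m=k+1$ and $n=k-1$ to the $d$ points $((\Omega_u)_{ii}/(\Omega_1)_{ii})_{u\ge2}$. Let $(\theta_u)_{u\ge2}$ be the common point, and let $\omega_i$ be the convex weights that represent it in each part $P$. The $k+1$ vectors $\sum_{i\in P}\sqrt{\omega_i/(\Omega_1)_{ii}}\,e_i$ have disjoint supports, and their span satisfies (11).

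**The second case.** The first case covers $k=1$, so let $k\ge2$. Put $N=3k-2$, choose distinct reals $\tau_1,\dots,\tau_N$, and let $\pi_i=\prod_{l\ne i}(\tau_i-\tau_l)$. Lagrange interpolation gives $\sum_iF(\tau_i)/\pi_i=0$ for every polynomial $F$ of degree at most $N-2$.

For $2\le u\le k$ let $D_u$ be a diagonal matrix with entries $\tau_i^{u-2}/\pi_i$ for $i\le N$ and entry $0$ at $N+1$. Let $W$ be spanned by $e_{N+1}$ and the vectors $\sum_{i\le N}F(\tau_i)e_i$ with $\deg F\le k-1$. Then $\dim W=k+1$. The quadratic form of each $D_u$ vanishes on $W$, because $2(k-1)+(k-2)=N-2$.

The entries of $\Omega_1$ and the remaining entries of the $D_u$ are still free. Consider the $k\times d$ matrix whose rows are the diagonals of $\Omega_1,D_2,\dots,D_k$. Each maximal minor is a nonzero polynomial in the free entries. Indeed, at least $k-1$ of its columns have index different from $N+1$, the last $k-1$ rows can be made a scaled Vandermonde matrix on these columns, and the first row is unconstrained.

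Choose the free entries so that $\Omega_1$ is positive definite and all these minors are nonzero. For large $M$ the matrices $\Omega_u=M\Omega_1+D_u$, $u\ge2$, are positive definite. The resulting environments are in general position and satisfy (11). $\square$
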